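\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand\Ex{{\mathbb E}}
\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\bt{{\mathbf t}}
\newcommand\cA{{\mathcal A}}
\newcommand\cK{{\mathcal K}}
\newcommand\cL{{\mathcal L}}
\newcommand\cM{{\mathcal M}}
\newcommand\cR{{\mathcal R}}
\newcommand\bra[1]{\langle #1 \rangle}
\DeclareMathOperator{\CT}{CT}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Beta Askey--Wilson ensembles and associated Askey--Wilson polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $\beta N \to 2c$, beta Jacobi ensembles converge to the probability measure of Model III of associated Jacobi polynomials. We ask whether this link between temperature and association survives at the top of the Askey scheme. There Selberg's density is replaced by Gustafson's, with $q \in (0,1)$ fixed, $t = q^{\beta/2}$, and four parameters in the open unit disc, real or in conjugate pairs. For $c \in (0,\infty)$ the link survives in a nonlinear form. The empirical distribution converges almost surely, and a hyperbolic tangent turns the Carath\'eodory function of the limit into that of a Model III of associated Askey--Wilson polynomials. We compute the limiting density and, for $\beta = 2c/N$, diagonalize the Gaussian fluctuations of polynomial statistics. In contrast with the Jacobi case, the bulk statistics are not Poisson. They are given by Gaudin's determinantal process, for every continuous weight which is positive in the interior and has an integrable logarithm.
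\end{abstract}

\section{Introduction}

The beta Jacobi ensemble is the system of $N$ particles with joint density
\begin{equation}\label{BJE}
	const \cdot \prod_{i<j} |\lambda_j - \lambda_i|^\beta \prod_{l=1}^N \lambda_l^a (1-\lambda_l)^b, \quad \lambda_l \in (0,1).
\end{equation}
Its normalization is Selberg's integral, and for $N = 1$ it is the weight of Jacobi polynomials. These polynomials are a limit case of Askey--Wilson polynomials \cite{AW}, which stand at the top of the Askey scheme. At that level, the counterpart of \eqref{BJE} is
\begin{equation}\label{ensemble}
	\frac1{Z_N} \prod_{i<j} v(\theta_i - \theta_j) v(\theta_i + \theta_j) \prod_{l=1}^N w(\theta_l), \qquad
	v(\theta) = \bigg| \frac{(e^{i\theta};q)_\infty}{(te^{i\theta};q)_\infty} \bigg|^2,
\end{equation}
where $\theta_l \in (0,\pi)$, $t = q^{\beta/2}$, $(z;q)_\infty = \prod_{k \ge 0}(1 - q^k z)$, and
\begin{equation}\label{weight}
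	w(\theta) = \bigg| \frac{(e^{2i\theta};q)_\infty}{\prod_{r=1}^4 (t_r e^{i\theta};q)_\infty} \bigg|^2 .
\end{equation}
Throughout, $q \in (0,1)$ and $\bt = (t_1,\dots,t_4)$ are fixed, $|t_r| < 1$, and the $t_r$ are real or occur in conjugate pairs. The constant $Z_N$ was evaluated by Gustafson \cite{Gustafson}, and \eqref{ensemble}--\eqref{weight} is the orthogonality measure of Koornwinder polynomials \cite{Koornwinder92}. We call it the beta Askey--Wilson ensemble. For
\begin{equation}\label{Jacobi-parameters}
	\bt = (q^{a+1/2}, -q^{b+1/2}, q^{1/2}, -q^{1/2}), \quad a, b > -1/2,
\end{equation}
and $\lambda = \sin^2(\theta/2)$, it turns into \eqref{BJE} as $q \to 1$.

In the high temperature regime $\beta N \to 2c$, the classical beta ensembles share a common feature. The limit of the empirical distribution is obtained from the weight by shifting the index of its recurrence coefficients by $c$, that is, by passing to associated polynomials. For the Gaussian and the Laguerre weights, see \cite{ABG, DS, TT-Laguerre}. The Jacobi case is due to Trinh and Trinh \cite{TT}, who found that the first row and column of the shifted Jacobi matrix must be modified, and named the result Model III. Forrester and Mazzuca \cite{FM} treated the three cases by loop equations. Nakano, Trinh and Trinh \cite{NTT} showed that the Jacobi fluctuations are diagonalized by primitives of the unmodified associated polynomials (Model I). Locally, beta ensembles in this regime are Poisson \cite{Lambert, NT}.

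Is high temperature still the same as association for Askey--Wilson polynomials? Taken literally, the statement fails, because the limit of \eqref{ensemble} differs from the measure of the corresponding Model III. However, the two measures are related by an exact nonlinear transform which does not depend on $\bt$. The nonlinearity has a microscopic origin: although $\beta \to 0$, neighboring particles keep repelling each other.

We need some notation. Measures on $[0,\pi]$ and on $[-2,2]$ are identified through $x = 2\cos\theta$, and $\bra{\mu,f} = \int f d\mu$. The Carath\'eodory function of a probability measure $\mu$ is
\[
	C_\mu(z) = \int \frac{1-z^2}{1 - xz + z^2} d\mu(x) = 1 + \sum_{k \ge 1} \bra{\mu, 2\cos k\theta} z^k, \quad |z| < 1.
\]
A bounded Jacobi matrix $J$, with diagonal entries $a_1, a_2, \dots$ and off-diagonal entries $b_1, b_2, \ldots > 0$, has a spectral measure, whose moments are $J^k(1,1)$. For the weight \eqref{weight} one has $a_n = \alpha(q^{n-1};\bt)$ and $b_n^2 = \gamma(q^n;\bt)$, where
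\begin{align*}
	\alpha(u;\bt) &= \eta(qu;\bt) - \eta(u;\bt), \qquad \eta(u;\bt) = \frac{(1-u)(e_1 - e_3u/q)}{(1-q)(1 - e_4u^2/q^2)},\\
	\gamma(u;\bt) &= \frac{(1-u)(1 - e_4u/q^2)\prod_{r<s}(1 - t_rt_su/q)}{(1 - e_4u^2/q^3)(1 - e_4u^2/q^2)^2(1 - e_4u^2/q)},
\end{align*}
and $e_k$ is the $k$th elementary symmetric polynomial in $\bt$. This is the recurrence of \cite[Sect.~14.1]{KLS} in symmetric form. Finally, for $c \in (0,\infty)$, put
\[
	T = q^c = e^{-\tau}, \qquad L_N = \frac1N \sum_{j=1}^N \delta_{\theta_j}.
\]
Thus $\beta N \to 2c$ means that $t^N \to T$, or equivalently, that $N(1-t) \to \tau$.

\begin{theorem}\label{thm:main}
As $N \to \infty$ with $\beta N \to 2c \in (0,\infty)$, the empirical distribution $L_N$ of the beta Askey--Wilson ensemble almost surely converges weakly to the probability measure $\mu$ determined by
\begin{equation}\label{tanh}
	\tanh\Big(\frac\tau2 C_\mu(z)\Big) = \tanh\Big(\frac\tau2\Big) C_\nu(z), \quad |z| < 1.
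\end{equation}
The measure $\nu$ is supported in $[-2,2]$ and is the spectral measure of the Jacobi matrix $J_{III}$ with entries
\begin{gather*}
	a_1 = \frac{2T}{1+T}\, \frac{e_1 - e_3T}{1 - e_4T^2}, \qquad
	b_1^2 = \frac{2}{1+T}\, \frac{(1-qT)\prod_{r<s}(1 - t_rt_sT)}{(1 - e_4T^2)^2(1 - qe_4T^2)},\\
	a_n = \alpha(q^{n+c-1};\bt), \qquad b_n^2 = \gamma(q^{n+c};\bt), \qquad n \ge 2.
\end{gather*}
\end{theorem}

The first nonzero cosine coefficients of $\mu$ and $\nu$ differ by the factor $\sinh\tau/\tau$. If $q \to 1$ along \eqref{Jacobi-parameters}, then $\tau \to 0$ and \eqref{tanh} degenerates to $\mu = \nu$. At the same time $(2 - J_{III})/4$ tends entrywise to the Model III matrix of \cite{TT}, up to the irrelevant signs of the off-diagonal entries. So the Jacobi result is the linearization of \eqref{tanh}.

The next theorem explains the nonlinearity, and it holds for general weights. For a probability measure $\mu$, let
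\[
	\phi_\mu(z) = \exp\bigg( \tau \sum_{k\ge1} \frac{\bra{\mu, 2\cos k\theta}}{1 - q^k} z^k \bigg), \quad |z| < 1.
\]

\begin{theorem}\label{thm:local}
In \eqref{ensemble}, let $w$ be any function which is continuous on $[0,\pi]$ and positive on $(0,\pi)$, with $\log w$ integrable. Let $\beta N \to 2c \in (0,\infty)$.

\noindent{\rm(i)} There is a unique pair of a probability measure $\mu = \rho(\theta)d\theta$ and a constant $K > 0$ such that
\begin{equation}\label{density}
	\rho(\theta) = \frac1{2\pi\tau} \log\bigg( 1 + \frac{K w(\theta)}{|\phi_\mu(qe^{i\theta})|^2} \bigg).
\end{equation}
Moreover, $L_N \to \mu$ weakly in probability, and $Z_N/Z_{N-1} \to 2\pi\tau/(KT^2)$, where $Z_{N-1}$ is taken with the same $t$ as $Z_N$.

\noindent{\rm(ii)} For $\theta_0 \in (0,\pi)$, the point process $\sum_j \delta_{N(\theta_j - \theta_0)}$ converges in distribution to the determinantal process with kernel
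\begin{equation}\label{kernel}
	\cK_\zeta(s,r) = \frac1{2\pi} \int_0^\infty \frac{e^{ik(s-r)}\, dk}{1 + e^{\tau k}/(2\pi\tau\zeta)},
\end{equation}
where $2\pi\tau\zeta = e^{2\pi\tau\rho(\theta_0)} - 1$.
\end{theorem}

For the Askey--Wilson weight, $K$ is an explicit product and $\phi_\mu$ is expressed by an ${}_8W_7$ series (Theorem~\ref{thm:explicit}). The central limit theorem of \cite{NTT} also has a counterpart for this weight (Theorem~\ref{thm:CLT}).

The process \eqref{kernel} interpolates between the Poisson process and the sine process. It was found by Gaudin \cite{Gaudin} for the homogeneous gas on the circle whose pair factor is $v(\theta_i - \theta_j)$ with $q = 0$, and the use of Cauchy's determinant below is his. Our loop equations are of the type used for discrete beta ensembles in \cite{BGG}. For a different $(q,t)$ matrix model, Zenkevich \cite{Zenkevich} derived a second order difference equation in the Nekrasov--Shatashvili limit, at a physics level of rigor. Dualities for moments of a $(q,t)$ Gaussian ensemble are proved in \cite{BF}, and lattice ensembles of Jack type at high temperature are studied in \cite{CD}. We do not know of earlier limit theorems for \eqref{ensemble} in the present regime.

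We do not use a tridiagonal model. What we borrow from \cite{DS, TT} is the idea of identifying the limit at negative integer values of $c$. Section 2 proves convergence and characterizes the limit by a difference equation. Section 3, which is independent of it, proves Theorem~\ref{thm:local}. In Sect.~4 we solve the difference equation and complete the proof of Theorem~\ref{thm:main}. Fluctuations are the subject of Sect.~5.

\section{Beta Askey--Wilson ensembles}

In this section $w$ is the weight \eqref{weight}, $\beta N \to 2c$, and $N$ is large. Pointwise $O(\cdot)$ bounds are uniform in the configuration. We use the notation of \cite{GR} for $q$-products and series, and $\CT$ denotes the constant term of a Laurent series in $z$. Let
\begin{gather*}
	z_j = e^{i\theta_j}, \qquad m_k = \bra{L_N, 2\cos k\theta}, \qquad m = (m_1, m_2, \dots),\\
	A(z) = \prod_{r=1}^4 (1 - t_rz), \qquad A^*(z) = \prod_{r=1}^4 (z - t_r), \qquad y = q^{1/2}z + q^{-1/2}z^{-1}.
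\end{gather*}
Under the involution $z \mapsto 1/(qz)$, the function $y$ is even and $z^{-1} - qz$ is odd.

Consider the random rational functions
\[
	Y(z) = \prod_{j=1}^N \frac{(1 - tzz_j)(1 - tz/z_j)}{(1 - zz_j)(1 - z/z_j)}, \qquad
	\cR(z) = \frac{A(z)}{z(1 - tz^2)} \big( t^{-N}Y(z) - 1 \big).
\]
Since $Y(\pm t^{-1/2}) = t^N$, the only poles of $\cR$ in $\C \setminus \{0\}$ are the points $z_j^{\pm1}$, and they are almost surely simple. For $f$ holomorphic in $\C\setminus\{0\}$, define
\[
	\Lambda_N(f) = \bigg( \oint_{|z| = 1/2} - \oint_{|z| = 2} \bigg) \cR(z) f(z) \frac{dz}{2\pi i z}.
\]
Let $\Delta(z)$ be the sequence with entries $\Delta_k(z) = (q^k - 1)z^k + (q^{-k} - 1)z^{-k}$.

\begin{lemma}\label{lem:loop}
For a polynomial $h = h(y)$ and an entire function $\Psi$ of finitely many $m_k$,
\[
	2\Ex[\Lambda_N(h)\Psi(m)] = -\Ex\Big[ \Lambda_N\Big( h \cdot \big\{ \Psi(m + \Delta/N) - \Psi(m) \big\} \Big) \Big].
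\]
\end{lemma}

\begin{proof}
As a function of $z_j$, the density \eqref{ensemble} is proportional to $d_j(z_j)d_j(1/z_j)$, where
\[
	d_j(z) = \frac{(z^2;q)_\infty}{\prod_r (t_rz;q)_\infty} \prod_{i \ne j} \frac{(zz_i, z/z_i;q)_\infty}{(tzz_i, tz/z_i;q)_\infty}
\]
is holomorphic near the closed unit disc. We have
\[
	\frac{d_j(qz)}{d_j(z)} = \frac{A(z)}{(1-z^2)(1-qz^2)} \prod_{i \ne j} \frac{(1 - tzz_i)(1 - tz/z_i)}{(1 - zz_i)(1 - z/z_i)},
\]
so the residue theorem gives
\[
	\Lambda_N(f) = t^{-N}(1-t) \sum_{j=1}^N \sum_{z = z_j^{\pm1}} (z^{-1} - qz) \frac{d_j(qz)}{d_j(z)} f(z).
\]
Take $f = h\cdot\{\Psi(m) + \Psi(m + \Delta/N)\}$. Fix $j$ and the other variables, and let $\psi(z) = \psi(1/z)$ be $\Psi(m)$ with $z_j$ replaced by $z$. The integral of the $j$th term against the density, over $\theta_j \in (0,\pi)$, is proportional to the constant term on the unit circle of
\[
	(z^{-1} - qz)\, h(y)\, d_j(qz) d_j(1/z) \{ \psi(z) + \psi(qz) \}.
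\]
This function is holomorphic near the annulus $1 \le |z| \le 1/q$ and is odd under the involution. Hence its constant term vanishes, and $\Ex[\Lambda_N(f)] = 0$.
\end{proof}

For $|z| \le 1/2$,
\[
	Y(z) = \exp\sum_{k\ge1} \frac{N(1-t^k)}k m_kz^k, \qquad Y(1/z) = t^{2N}\exp\sum_{k\ge1} \frac{N(1-t^{-k})}k m_kz^k.
\]
We therefore introduce $F(z) = T\exp(-\tau\sum_k m_kz^k)$ and
\begin{gather}
	U(z) = \frac{A(z)}{z(1-z^2)} \Big( \frac1{F(z)} - 1 \Big), \qquad V(z) = \frac{A^*(z)}{z(1-z^2)} (1 - F(z)), \label{UV}\\
	\Lambda(f;m) = \CT[ U(z)f(z) - V(z)f(1/z) ]. \notag
\end{gather}
On $|z| = 1/2$, both $\cR(z) - U(z)$ and $\cR(1/z) - V(z)$ are $O(\varepsilon_N)$, where $\varepsilon_N = N^{-1} + |\beta N - 2c|$. Writing $\|f\|$ for the maximum of $|f|$ on the two circles, we get
\begin{equation}\label{Lambda-bound}
	\Lambda_N(f) = O(\|f\|), \qquad \Lambda_N(f) = \Lambda(f;m) + O(\varepsilon_N\|f\|).
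\end{equation}

Let $h(y)$ be a real polynomial. Then $X = \Lambda_N(h)$ is a real polynomial in a fixed finite set of the $m_k$, with degree and coefficients bounded in $N$. Thus $\|X(m + \Delta/N) - X(m)\| = O(1/N)$. Lemma~\ref{lem:loop} with $\Psi = X$, and then with $\Psi = X^3$, yields
\[
	\Ex[X^2] = O(N^{-1}), \qquad \Ex[X^4] = O(N^{-1}\Ex[X^2] + N^{-2}) = O(N^{-2}).
\]
By \eqref{Lambda-bound} and the Borel--Cantelli lemma, $\Lambda(h;m) \to 0$ almost surely, however the ensembles are coupled. Also, the $L^2$ norm of $\Lambda(h;m)$ is $O(N^{-1/2} + \varepsilon_N)$.

Replacing $z$ by $qz$ in the second term of $\Lambda$ shows that
\begin{equation}\label{parity}
	\Lambda(f;m) = \CT[ (U(z) \mp V(qz)) f(z) ]
\end{equation}
for a Laurent polynomial $f$ which is even (upper sign) or odd (lower sign) under the involution. In particular, if $h$ is monic of degree $n-1$, then
\begin{equation}\label{triangular}
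\begin{gathered}
	\Lambda(h;m) = \ell_n m_n + (\text{a polynomial in } m_1, \dots, m_{n-1}),\\
	\ell_n = \tau T^{-1} q^{-(n-1)/2} (1 - e_4T^2q^{n-1}) > 0.
\end{gathered}
\end{equation}
So there is exactly one sequence $u = (u_k)$ with $\Lambda(h;u) = 0$ for all $h$. Since $|m_k| \le 2$, induction on $k$ gives
\begin{equation}\label{rate}
	m_k \to u_k \quad\text{almost surely}, \qquad \Ex[(m_k - u_k)^2] = O(N^{-1} + \varepsilon_N^2).
\end{equation}
On the compact interval $[0,\pi]$, this implies weak convergence of $L_N$.

It remains to rewrite the equations for $u$. Put $\lambda(T) = (1-T)(T^{-1} - e_4/q)$. Then $U(z) - V(qz) - \lambda(T)(z^{-1} - qz)$ has no pole at $0$. When $m = u$, its product with each $h = z^{-k} + q^kz^k$, $k \ge 0$, has constant term zero, by \eqref{parity} and the oddness of $(z^{-1} - qz)h$. Hence all its Taylor coefficients vanish, and we arrive at the following statement.

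\begin{theorem}\label{thm:LLN}
As $\beta N \to 2c \in (0,\infty)$, almost surely $L_N$ converges weakly to a nonrandom probability measure $\mu$. With $F = \exp(-\tau C_\mu)$ in \eqref{UV},
\begin{equation}\label{Riccati}
	U(z) - V(qz) = \lambda(T)(z^{-1} - qz), \qquad F(0) = T.
\end{equation}
\end{theorem}

\section{Local statistics}

This section proves Theorem~\ref{thm:local}. For a point configuration $\xi$ on $\R$, set
\[
	\Pi(s,\xi) = \prod_{r \in \xi} \frac{(s-r)^2}{(s-r)^2 + \tau^2} \in [0,1].
\]
We first show that the gas with this interaction has at most one Gibbs state at each activity $\zeta$. Equation \eqref{GNZ} below is the Georgii--Nguyen--Zessin equation; see \cite{GY} for its relation to determinantal processes. Limits of conditional kernels on growing intervals were studied for the sine process in \cite{KM}.

\begin{lemma}\label{lem:Gaudin}
Let $\zeta > 0$. Suppose that a point process $\xi$ on $\R$ satisfies
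\begin{equation}\label{GNZ}
	\Ex\sum_{s \in \xi} g(s, \xi - \delta_s) = \zeta\int_\R \Ex[ g(s,\xi)\Pi(s,\xi) ] ds
\end{equation}
for all measurable $g \ge 0$. Then $\xi$ is determinantal with kernel $\cK_\zeta$, and
\begin{equation}\label{intensity}
	\zeta\, \Ex[\Pi(0,\xi)] = \cK_\zeta(0,0) = \frac1{2\pi\tau}\log(1 + 2\pi\tau\zeta).
\end{equation}
\end{lemma}

\begin{proof}
The intensity of $\xi$ is at most $\zeta$, so $\sum_{r \in \xi}(1+r^2)^{-1} < \infty$ almost surely. Let $\xi^R$ be the part of $\xi$ outside $[-R,R]$, and let $\kappa_R(s) = 1_{[-R,R]}(s)\Pi(s,\xi^R)^{1/2}$. Almost surely, $\kappa_R$ increases pointwise to $1$ as $R \to \infty$.

Apply \eqref{GNZ} $n$ times, with a test function which requires the remaining configuration to have no point in $[-R,R]$. This shows that, given $\xi^R$, the Janossy densities of the points in $[-R,R]$ equal, up to a factor independent of $n$,
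\[
	\zeta^n \prod_{i=1}^n \kappa_R(s_i)^2 \prod_{i<j} \frac{(s_i-s_j)^2}{(s_i-s_j)^2 + \tau^2}
	= \det\bigg[ \frac{\zeta\tau\, \kappa_R(s_j)\kappa_R(s_l)}{\tau - i(s_j - s_l)} \bigg]_{j,l=1}^n .
\]
The equality is Cauchy's determinant formula. The kernel in the determinant is $L(s,r) = \kappa_R(s)\kappa_R(r)(\psi_s,\psi_r)$, where $\psi_s(k) = \sqrt{\zeta\tau}\, e^{-\tau k/2 + iks}$ and $(\cdot,\cdot)$ is the inner product of $L^2(0,\infty)$. It is continuous and nonnegative definite on $[-R,R]$. A process with Janossy densities proportional to the minors of such a kernel is determinantal with kernel $L(1+L)^{-1}$ (Macchi's formula, see \cite{GY}). Here that kernel is
\[
	\kappa_R(s)\kappa_R(r) \big( (1 + \cM_R)^{-1}\psi_s, \psi_r \big), \qquad \cM_Rf = \int \kappa_R(s)^2 (f,\psi_s)\psi_s\, ds.
\]
By Plancherel's theorem, the nonnegative operators $\cM_R$ increase to the multiplication by $2\pi\tau\zeta e^{-\tau k}$, and so converge to it strongly. The conditional kernels therefore converge pointwise to $\cK_\zeta$, and they are bounded by $\zeta$.

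Taking expectations and letting $R \to \infty$, we find that the correlation functions of $\xi$ are $\det[\cK_\zeta(s_j,s_l)]$. The $n$th one is at most $\zeta^n$, so they determine the law. In particular $\xi$ is stationary, and \eqref{GNZ} with $g = g(s)$ gives \eqref{intensity}.
\end{proof}

Now let $w$ be as in Theorem~\ref{thm:local}.

{\bf Step 1.} Put $\omega = \{\theta_1,\dots,\theta_N\}$ and $\omega' = \omega\setminus\{\theta_N\}$. Let
\[
	W(\theta,\omega') = w(\theta)\prod_{\theta' \in \omega'} v(\theta-\theta')v(\theta+\theta'), \qquad I(\omega') = \int_0^\pi W(\theta,\omega')d\theta,
\]
and define $I(\omega)$ in the same way. The conditional density of $\theta_N$ given $\omega'$ is $W(\cdot,\omega')/I(\omega')$. Separating the first factor of the $q$-products, we write
\[
	v(\theta) = \frac{v_0(\theta)}t \exp\bigg( -\sum_{k\ge1} \frac{q^k(1-t^k)}{k(1-q^k)} 2\cos k\theta \bigg), \quad
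	v_0(\theta) = \frac{4\sin^2\frac\theta2}{4\sin^2\frac\theta2 + \frac{(1-t)^2}t}.
\]
Note that $0 \le 1 - v_0(\theta) = O((1 + N^2\theta^2)^{-1})$ for $|\theta| \le \pi$. Let $H_M(\theta) = T^{-2}w(\theta)|\phi_M(qe^{i\theta})|^{-2}$, which is bounded and jointly continuous in $\theta$ and in the probability measure $M$. If $L_N'$ is the empirical distribution of $\omega'$, then uniformly
\begin{equation}\label{W}
	W(\theta,\omega') = (1 + o(1)) H_{L_N'}(\theta) \prod_{j<N} v_0(\theta-\theta_j)v_0(\theta+\theta_j).
\end{equation}
So $W$ and $I$ are bounded, and $I(\omega) - I(\omega') = O(1/N)$. Since $\int_{-\pi}^\pi \log v = 0$, Jensen's inequality gives $I \ge \pi\exp(\pi^{-1}\int_0^\pi \log w) > 0$.

It follows that the conditional density of $\theta_N$ is bounded uniformly in $N$. By symmetry, so are the one- and two-particle marginal densities. Moreover, $\Theta_N = (L_N, I(\omega))$ and $\Theta_N' = (L_N', I(\omega'))$ lie in a fixed compact metric space, and their distance tends to zero uniformly. Fix a subsequence along which they converge in distribution to some $\Theta = (M,I)$.

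{\bf Step 2.} Fix $\theta_0 \in (0,\pi)$. Let $\xi_N = \sum_{j \le N}\delta_{N(\theta_j-\theta_0)}$, and let $\xi_N'$ be the same sum over $j < N$. These processes have bounded intensities, and on a given compact set they differ with probability $O(1/N)$. So $(\xi_N,\Theta_N)$ and $(\xi_N',\Theta_N')$ are tight and have the same subsequential limits. Let $(\xi,\Theta)$ be one of them, and put $\zeta = H_M(\theta_0)/I$. We claim that for each $s$, jointly with this convergence,
\begin{equation}\label{W-limit}
	W(\theta_0 + s/N, \omega')/I(\omega') \to \zeta\,\Pi(s,\xi) \quad\text{in distribution}.
\end{equation}

Take $\theta = \theta_0 + s/N$ in \eqref{W}. Each factor $v_0(\theta+\theta_j)$ is $1 - O(N^{-2})$, because $\theta + \theta_j$ stays away from $0$ and $2\pi$. Omitting the points of $\xi_N'$ at distance more than $R$ from $s$ changes the product by $O(1/R)$ in $L^1$. The same holds for $\Pi(s,\xi)$, since $\xi$ has bounded intensity. The remaining finite product converges, because $v_0(r/N) \to r^2/(r^2+\tau^2)$ locally uniformly and $\xi$ almost surely has no point at $s \pm R$. This proves \eqref{W-limit}.

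Let $\chi$ be continuous, and let $g(s,\xi) = g_0(s)e^{-\bra{\xi,g_1}}$ with $g_0, g_1 \ge 0$ continuous and compactly supported. By symmetry and conditioning on $\omega'$,
\begin{multline*}
	\Ex\Big[ \chi(\Theta_N)\sum_{s \in \xi_N} g(s,\xi_N-\delta_s) \Big]\\
	= \int \Ex\Big[ \chi(\Theta_N') g(s,\xi_N') \frac{W(\theta_0+s/N,\omega')}{I(\omega')} \Big] ds + o(1).
\end{multline*}
The sum on the left is a continuous function of $\xi_N$, and it is bounded in $L^2$ by Step 1. The integrand on the right is bounded. We may thus pass to the limit on both sides. Using a countable determining family of functions $g$, we see that the conditional law of $\xi$ given $\Theta$ satisfies \eqref{GNZ}. By Lemma~\ref{lem:Gaudin}, it is determinantal with kernel $\cK_\zeta$. Then \eqref{W-limit} and \eqref{intensity} give
\begin{equation}\label{one-point}
	\Ex\Big[ \chi(\Theta_N')\frac{W(\theta_0,\omega')}{I(\omega')} \Big] \to \Ex\Big[ \frac{\chi(\Theta)}{2\pi\tau}\log\Big( 1 + \frac{2\pi\tau H_M(\theta_0)}I \Big) \Big].
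\end{equation}
The limit depends only on the law of $\Theta$. Hence \eqref{one-point} holds for every $\theta_0$ along the whole subsequence of Step 1.

{\bf Step 3.} Integrate \eqref{one-point} against a continuous function $f(\theta_0)$. The left side becomes
\[
	\Ex[\chi(\Theta_N')f(\theta_N)] = \Ex[\chi(\Theta_N)\bra{L_N,f}] + o(1) \to \Ex[\chi(\Theta)\bra{M,f}].
\]
As $\chi$ and $f$ are arbitrary, $M$ almost surely solves \eqref{density} with $K = 2\pi\tau/(T^2I)$.

If $(\rho_1,K_1)$ and $(\rho_2,K_2)$ are two solutions and $c_k = \int 2\cos k\theta\,(\rho_1-\rho_2)d\theta$, then on $(0,\pi)$,
\[
	\log\frac{e^{2\pi\tau\rho_1} - 1}{e^{2\pi\tau\rho_2} - 1} = \log\frac{K_1}{K_2} - \tau\sum_{k\ge1}\frac{q^kc_k}{1-q^k} 2\cos k\theta.
\]
Multiply by $\rho_1 - \rho_2$ and integrate. The left side is nonnegative, while the right side is $-\tau\sum_k q^kc_k^2/(1-q^k)$. Thus $\rho_1 = \rho_2$, and then $K_1 = K_2$.

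Consequently $\Theta$ is nonrandom and does not depend on the subsequence. Together with the identity $\Ex[1/I(\omega')] = Z_{N-1}/Z_N$, this proves Theorem~\ref{thm:local}(i). Part (ii) now follows from Step 2. \qed

\section{Associated Askey--Wilson polynomials}

To a Jacobi matrix $J$ we attach the formal series
\[
	G(x) = \sum_{k\ge0} \frac{J^k(1,1)}{x^{k+1}} = \cfrac1{x - a_1 - \cfrac{b_1^2}{x - a_2 - \cdots}}.
\]
Its coefficients are polynomials in the $a_n$ and $b_n^2$, so it makes sense for complex values of them. If the spectral measure $\nu$ lives on $[-2,2]$, then $C_\nu(z) = (z^{-1}-z)G(z + z^{-1})$.

\emph{Models I and II.} Shifting the index by $c$ gives the matrix $J_I(T,\bt)$ with $a_n = \alpha(q^{n-1}T;\bt)$ and $b_n^2 = \gamma(q^nT;\bt)$ for $n \ge 1$. We denote its series by $G_I(x;T,\bt)$. Ismail and Rahman \cite{IR} studied this model, together with a second one in which only $a_1$ is changed.

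\emph{Model III.} In the matrix $J_{III}$ of Theorem~\ref{thm:main}, $b_1$ is changed as well. Its series is
\[
	G_{III}(x) = \frac1{x - a_1 - b_1^2\, G_I(x;qT,\bt)}.
\]

We recall some properties of the monic Askey--Wilson polynomials $p_n(x;\bt)$ from \cite[Sect.~14.1]{KLS}. For a polynomial $p$ and $x = z + z^{-1}$, write $\check p(z) = p(x)$ and
\[
	Dp(x) = \frac{\check p(q^{1/2}z) - \check p(q^{-1/2}z)}{(q^{1/2}-q^{-1/2})(z-z^{-1})}, \qquad Sp(x) = \frac{\check p(q^{1/2}z) + \check p(q^{-1/2}z)}2.
\]
With $[n] = (q^{n/2}-q^{-n/2})/(q^{1/2}-q^{-1/2})$, we have
\begin{gather}
	xp_n(x;\bt) = p_{n+1}(x;\bt) + \alpha(q^n;\bt)p_n(x;\bt) + \gamma(q^n;\bt)p_{n-1}(x;\bt), \label{recurrence}\\
	Dp_n(x;\bt) = [n]\, p_{n-1}(x;q^{1/2}\bt). \label{shift}
\end{gather}
Call $\bt \in (\C\setminus\{0\})^4$ generic if neither $e_4$ nor any $t_rt_s$ is an integer power of $q$. For generic $\bt$, abbreviate
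\[
	p_n = p_n(\cdot\,;q^{1/2}/\bt), \qquad \tilde p_n = p_n(\cdot\,;q/\bt),
\]
where the division is componentwise. Let $B(z) = A(z)/((1-z^2)(1-qz^2))$ and
\[
	\cA p(y) = B(z)\{\check p(q^{-1/2}z) - p(y)\} + B(1/(qz))\{\check p(q^{3/2}z) - p(y)\}.
\]
The difference equation of $p_n$, written at the point $q^{1/2}z$ and multiplied by $e_4/q$, reads
\begin{equation}\label{eigen}
	\cA p_n = \lambda(q^{-n})p_n.
\end{equation}
Finally, substitution shows that $\eta(1/u;q/\bt) = -\eta(u;\bt)$, and that
\begin{equation}\label{symmetry}
	\alpha(1/(qu);q/\bt) = \alpha(u;\bt), \qquad \gamma(1/u;q/\bt) = \gamma(u;\bt).
\end{equation}
Running \eqref{recurrence} downward therefore gives the terminating continued fractions
\begin{equation}\label{ratios}
	\frac{\tilde p_{n-2}}{\tilde p_{n-1}} = G_I(\cdot\,;qT,\bt), \qquad \frac{p_{n-1}}{p_n} = G_I(\cdot\,;T,q^{1/2}\bt), \qquad T = q^{-n},\ n \ge 2.
\end{equation}

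{\bf Step 1.} Regard $T$ and $\bt$ as variables, and \eqref{Riccati} as an equation for a formal series $F = T + F_1z + F_2z^2 + \cdots$. The coefficient of $z^{k-1}$ in it involves only $F_1,\dots,F_k$, and $F_k$ appears with the factor $e_4q^{k-1} - T^{-2}$. So the solution is unique, and each $F_k$ is rational in $(T,\bt)$. For example,
\begin{equation}\label{F1}
	F_1 = -T(1-T)\frac{e_1 - e_3T}{1 - e_4T^2}.
\end{equation}

\begin{lemma}\label{lem:duality}
If $\bt$ is generic and $T = q^{-n}$, then $F(z) = \check p_n(q^{1/2}z)/\check p_n(q^{-1/2}z)$.
\end{lemma}

\begin{proof}
The ratio equals $q^{-n}$ at $z = 0$. The definitions \eqref{UV} can be written as
\begin{equation}\label{UVB}
	\frac{U(z)}{z^{-1}-qz} = B(z)\Big( \frac1{F(z)} - 1 \Big), \qquad \frac{V(qz)}{z^{-1}-qz} = B\Big(\frac1{qz}\Big)(1 - F(qz)).
\end{equation}
For the ratio, equation \eqref{Riccati} is thus exactly \eqref{eigen}.
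\end{proof}

The identities \eqref{GIII}, \eqref{phi} and \eqref{U+V} below are identities of formal series with coefficients rational in $(T,\bt)$. It suffices to prove them for generic $\bt$ and $T = q^{-n}$, $n \ge 2$. The denominators of the coefficients are products of $T$, $1 \pm T$ and $1 - e_4T^2q^j$ with $j \ge 0$. Hence the identities then also hold for the parameters of the ensemble, where $F = \exp(-\tau C_\mu)$ by Theorem~\ref{thm:LLN}.

{\bf Step 2.} We claim that
\begin{equation}\label{GIII}
	\frac{1-F(z)}{1+F(z)} = \frac{1-T}{1+T}(z^{-1}-z)\, G_{III}(z+z^{-1}).
\end{equation}
Let $G = 1/x + \cdots$ be the series which makes \eqref{GIII} true in place of $G_{III}$, and take $T = q^{-n}$. By Lemma~\ref{lem:duality}, $G$ is a constant multiple of $Dp_n/Sp_n$. The product rule
\[
	Sp_n = D(xp_n) - \tfrac12(q^{1/2}+q^{-1/2})\, xDp_n,
\]
combined with \eqref{recurrence}, \eqref{shift} and \eqref{symmetry}, gives
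\[
	Sp_n = [n+1]\tilde p_n + (\text{linear})\,\tilde p_{n-1} + [n-1]\gamma(T;q^{1/2}\bt)\tilde p_{n-2}.
\]
Here $\tilde p_n = (\text{linear})\,\tilde p_{n-1} - \gamma(qT;\bt)\tilde p_{n-2}$, and the leading coefficient of $Sp_n$ is $(1+T)/(2\sqrt T)$. Consequently, for some constant $a'$,
\begin{gather*}
	G = \frac1{x - a' - b'\,\tilde p_{n-2}/\tilde p_{n-1}},\\
	b' = \frac{2\sqrt T}{1+T}\big\{ [n+1]\gamma(qT;\bt) - [n-1]\gamma(T;q^{1/2}\bt) \big\}.
\end{gather*}
The coefficient of $z$ in the definition of $G$ gives $a' = -2F_1/(1-T^2)$, which is $a_1$ by \eqref{F1}. To compute $b'$, put $\hat\gamma = (1+T)b_1^2/2$. Then
\begin{gather*}
	\sqrt T\,[n+1] = \frac{T-q}{1-q}, \qquad \sqrt T\,[n-1] = -\frac{1-qT}{1-q},\\
	\gamma(qT;\bt) = \hat\gamma\,\frac{1-e_4T/q}{1-e_4T^2/q}, \qquad \gamma(T;q^{1/2}\bt) = \hat\gamma\,\frac{(1-T)(1-e_4T)}{(1-qT)(1-e_4T^2/q)}.
\end{gather*}
Since
\[
	(T-q)(1-e_4T/q) + (1-T)(1-e_4T) = (1-q)(1-e_4T^2/q),
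\]
we get $b' = b_1^2$. In view of \eqref{ratios}, this proves \eqref{GIII}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ be the limit in Theorem~\ref{thm:LLN}. As $\operatorname{Re} C_\mu > 0$, we have $|F| < 1$ in the unit disc. So $(1-F)/(1+F) = \tanh(\tau C_\mu/2)$ has positive real part there. It has real coefficients and equals $\tanh(\tau/2)$ at $0$. By the Herglotz representation, \eqref{tanh} holds with some probability measure $\nu$ on $[-2,2]$. By \eqref{GIII}, the moments of $\nu$ are $J_{III}^k(1,1)$. Conversely, \eqref{tanh} determines $F$, and hence $\mu$.
\end{proof}

{\bf Step 3.} We now make the density \eqref{density} explicit. The series $\phi = \phi_\mu$ is determined by $\phi(0) = 1$ and $T\phi(qz) = F(z)\phi(z)$, so its coefficients are rational in $(T,\bt)$. We claim that
\begin{multline}\label{phi}
	\phi(z) = \frac{(Tt_1z, Tt_2z, Tt_3z, Tt_1t_2t_3z;q)_\infty}{(t_1z, t_2z, t_3z, T^2t_1t_2t_3z;q)_\infty}\\
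	\times {}_8W_7\big( T^2t_1t_2t_3z/q;\, Tt_2t_3,\, z/t_4,\, Tt_1t_2,\, Tt_1t_3,\, T;\, q,\, t_4z \big).
\end{multline}
The $k$th term of the series is $O(z^k)$, so the right side also has rational Taylor coefficients, and it equals $1$ at $z = 0$. We read $t_4^k(z/t_4;q)_k$ as $\prod_{j<k}(t_4 - q^jz)$, which allows $t_4 = 0$. For the parameters of the ensemble, the series converges locally uniformly in $|z| < 1$.

Let $T = q^{-n}$. Watson's transformation \cite[Eq.~(III.18)]{GR} turns the right side of \eqref{phi} into
\[
	(Tt_1z, z/t_1;q)_n\; {}_4\phi_3\bigg( \begin{matrix} T,\ Tt_1t_2,\ Tt_1t_3,\ Tt_1t_4 \\ Tt_1z,\ qTt_1/z,\ e_4T^2 \end{matrix}; q,q \bigg).
\]
After reversing the order of summation, this becomes a constant multiple of
\[
	z^n\, {}_4\phi_3\bigg( \begin{matrix} q^{-n},\ q^{n+1}/e_4,\ z/t_1,\ q/(t_1z) \\ q/(t_1t_2),\ q/(t_1t_3),\ q/(t_1t_4) \end{matrix}; q,q \bigg).
\]
By the definition of Askey--Wilson polynomials, the last expression is a multiple of $z^n\check p_n(q^{-1/2}z)$. So is $\phi$, by Lemma~\ref{lem:duality}. Comparing the values at $0$ proves \eqref{phi}.

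To find $K$, we use Gustafson's formula \cite{Gustafson}, valid for $|t|, |t_r| < 1$:
\[
	Z_N = (2\pi)^N N! \prod_{j=1}^N \frac{(t, e_4t^{N+j-2};q)_\infty}{(q, t^j;q)_\infty\prod_{r<s}(t_rt_st^{j-1};q)_\infty}.
\]
It gives
\[
	\frac{Z_N}{Z_{N-1}} = 2\pi N\frac{(t;q)_\infty}{(q;q)_\infty}\, \frac{(e_4t^{2N-2}, e_4t^{2N-3};q)_\infty}{(t^N, e_4t^{N-2};q)_\infty\prod_{r<s}(t_rt_st^{N-1};q)_\infty},
\]
and $N(t;q)_\infty/(q;q)_\infty \to \tau$. The weight \eqref{weight} satisfies the assumptions of Theorem~\ref{thm:local}, whose first part now yields the following.

\begin{theorem}\label{thm:explicit}
The measure $\mu$ of Theorem~\ref{thm:main} has the density
\[
	\rho(\theta) = \frac1{2\pi\tau}\log\bigg( 1 + \frac{(T, e_4T;q)_\infty\prod_{r<s}(t_rt_sT;q)_\infty}{T^2(e_4T^2;q)_\infty^2}\, \frac{w(\theta)}{|\phi(qe^{i\theta})|^2} \bigg)
\]
on $(0,\pi)$, with $w$ as in \eqref{weight} and $\phi$ as in \eqref{phi}.
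\end{theorem}

\section{Gaussian fluctuations}

We keep the weight \eqref{weight}. Let $\nu^*$ be the spectral measure of $J_I(T,q^{1/2}\bt)$, let $P_n^*$ be its monic orthogonal polynomials, and put
\[
	Z^* = \frac{(1-T)(1-e_4T)\prod_{r<s}(1-t_rt_sT)}{(1-e_4T^2)^2(1-qe_4T^2)}.
\]
Equation \eqref{Riccati} gives the difference of $U(z)$ and $V(qz)$. Their sum is governed by Model I. The proof uses the commutator of $\cA$ with multiplication by $y$, as in Koornwinder's structure relation \cite{Koornwinder07}.

\begin{lemma}
For the solution of \eqref{Riccati}, as formal series in $1/y$,
\begin{equation}\label{U+V}
	U(z) + V(qz) = (\text{linear in } y) - 2q^{1/2}T^{-1}Z^*\, G_I(y;T,q^{1/2}\bt).
\end{equation}
\end{lemma}

\begin{proof}
We may take $T = q^{-n}$ and $\bt$ generic. When $z$ is replaced by $q^{\mp1}z$, the variable $y$ becomes
\[
	\frac{q^{-1}+q}2\, y \mp \frac{q^{-1}-q}{2q^{1/2}}(z^{-1}-qz).
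\]
So Lemma~\ref{lem:duality} and \eqref{UVB} give
\[
	\frac{\cA(yp_n)}{p_n} = \cA y + \frac{q^{-1}+q}2\lambda(T)y - \frac{q^{-1}-q}{2q^{1/2}}\big( U(z) + V(qz) \big),
\]
where $\cA y$ is linear by \eqref{eigen}. By \eqref{recurrence} and \eqref{eigen}, the left side is a linear function plus
\[
	\{\lambda(qT) - \lambda(T/q)\}\, \gamma(T;q^{1/2}\bt)\, \frac{p_{n-1}}{p_n}.
\]
Now $\lambda(qT) - \lambda(T/q) = (q^{-1}-q)T^{-1}(1-e_4T^2/q)$ and $(1-e_4T^2/q)\gamma(T;q^{1/2}\bt) = Z^*$. The claim follows from \eqref{ratios}.
\end{proof}

Let $\beta = 2c/N$, so that $\varepsilon_N = 1/N$. For a real polynomial $f(x)$, put
\[
	X_N(f) = \sqrt N\,(\bra{L_N,f} - \bra{\mu,f}).
\]
By \eqref{rate}, $X_N(f)$ is bounded in $L^2$. For a real polynomial $h(y)$, define a polynomial in $x$ by
\[
	\cL h = \sum_k \frac{\partial\Lambda}{\partial m_k}(h;u)\, 2\cos k\theta.
\]
If $h$ is monic of degree $n-1$, then $\cL h = \ell_nx^n + \cdots$ by \eqref{triangular}. Thus every real polynomial is of the form $\cL h$ up to an additive constant. Taylor's formula, \eqref{Lambda-bound} and \eqref{rate} show that $\sqrt N\Lambda_N(h) - X_N(\cL h) \to 0$ in $L^1$.

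Apply Lemma~\ref{lem:loop} with $\Psi = e^{iX_N(f)}$. In this case $\Psi(m+\Delta/N) = \Psi(m)e^{i\tilde f/\sqrt N}$, where
\[
	\tilde f(z) = \check f(qz) - \check f(z) = (q^{-1}-1)(z^{-1}-qz)\, Df(y).
\]
Expanding the exponential and using \eqref{Lambda-bound} and \eqref{rate} once more, we obtain
\begin{equation}\label{Stein}
	\Ex[ X_N(\cL h)e^{iX_N(f)} ] = -\frac i2\Lambda(h\tilde f;u)\, \Ex[e^{iX_N(f)}] + o(1).
\end{equation}
The Laurent polynomial $h\tilde f$ is odd under the involution. Also, since $z\,dy/dz = -q^{-1/2}(z^{-1}-qz)$, the constant term of $(z^{-1}-qz)y^{-k}$, expanded at $z = 0$, is $q^{1/2}$ for $k = 1$ and zero for all other integers $k$. So \eqref{parity} and \eqref{U+V} give
\begin{equation}\label{covariance}
	-\tfrac12\Lambda(h\tilde f;u) = (1-q)T^{-1}Z^*\bra{\nu^*, h\,Df} =: \Sigma(h,f).
\end{equation}

Let $X$ be a subsequential limit of the family $X_N$, in the sense of finite dimensional distributions. It is linear in $f$ and vanishes on constants. By the $L^2$ bound, it satisfies \eqref{Stein} without the error term. Taking $f = s\cL h$ shows that the characteristic function $\varphi$ of $X(\cL h)$ solves $\varphi'(s) = -s\Sigma(h,\cL h)\varphi(s)$. Hence $X$ is a centered Gaussian family, and $\Ex[X(\cL h)X(f)] = \Sigma(h,f)$. In particular, its law does not depend on the subsequence.

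Choose a monic polynomial $Q_n$ of degree $n$ with $DQ_n = [n]P_{n-1}^*$. By \eqref{covariance}, $\Sigma(h,Q_n) = 0$ whenever $\deg h < n-1$. This means that $X(Q_n)$ is uncorrelated with $X(f)$ for all $f$ of degree less than $n$. The choice $h = P_{n-1}^*$ then gives
\[
	\ell_n\Ex[X(Q_n)^2] = (1-q)T^{-1}Z^*[n]\bra{\nu^*,(P_{n-1}^*)^2}.
\]
Inserting the value of $\ell_n$, we obtain our last result.

\begin{theorem}\label{thm:CLT}
Consider the beta Askey--Wilson ensemble with $\beta = 2c/N$, $c \in (0,\infty)$. As $N \to \infty$, the random variables $X_N(Q_n)$, $n \ge 1$, converge jointly in distribution to independent centered Gaussian variables with variances
\[
	\sigma_n^2 = \frac{(1-q^n)Z^*}{\tau(1-e_4T^2q^{n-1})}\prod_{j=1}^{n-1}\gamma(q^{j+c};q^{1/2}\bt).
\]
\end{theorem}

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{ABG} R. Allez, J.-P. Bouchaud and A. Guionnet, Invariant beta ensembles and the Gauss--Wigner crossover, Phys. Rev. Lett. 109 (2012), 094102.

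\bibitem{AW} R. Askey and J. Wilson, Some basic hypergeometric orthogonal polynomials that generalize Jacobi polynomials, Mem. Amer. Math. Soc. 54 (1985), no. 319.

\bibitem{BGG} A. Borodin, V. Gorin and A. Guionnet, Gaussian asymptotics of discrete $\beta$-ensembles, Publ. Math. IH\'ES 125 (2017), 1--78.

\bibitem{BF} S.-S. Byun and P. J. Forrester, On the superintegrability of the Gaussian $\beta$ ensemble and its $(q,t)$ generalisation, arXiv:2505.12927.

\bibitem{CD} C. Cuenca and M. Do{\l}\c{e}ga, Discrete $N$-particle systems at high temperature through Jack generating functions, preprint (2025).

\bibitem{DS} T. K. Duy and T. Shirai, The mean spectral measures of random Jacobi matrices related to Gaussian beta ensembles, Electron. Commun. Probab. 20 (2015), no. 68.

\bibitem{FM} P. J. Forrester and G. Mazzuca, The classical $\beta$-ensembles with $\beta$ proportional to $1/N$: from loop equations to Dyson's disordered chain, J. Math. Phys. 62 (2021), 073505.

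\bibitem{GR} G. Gasper and M. Rahman, Basic Hypergeometric Series, 2nd ed., Cambridge University Press, 2004.

\bibitem{Gaudin} M. Gaudin, Une famille \`a un param\`etre d'ensembles unitaires, Nucl. Phys. 85 (1966), 545--575.

\bibitem{GY} H.-O. Georgii and H. J. Yoo, Conditional intensity and Gibbsianness of determinantal point processes, J. Stat. Phys. 118 (2005), 55--84.

\bibitem{Gustafson} R. A. Gustafson, A generalization of Selberg's beta integral, Bull. Amer. Math. Soc. 22 (1990), 97--105.

\bibitem{IR} M. E. H. Ismail and M. Rahman, The associated Askey--Wilson polynomials, Trans. Amer. Math. Soc. 328 (1991), 201--237.

\bibitem{KLS} R. Koekoek, P. A. Lesky and R. F. Swarttouw, Hypergeometric Orthogonal Polynomials and Their $q$-Analogues, Springer, 2010.

\bibitem{Koornwinder92} T. H. Koornwinder, Askey--Wilson polynomials for root systems of type $BC$, Contemp. Math. 138 (1992), 189--204.

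\bibitem{Koornwinder07} T. H. Koornwinder, The structure relation for Askey--Wilson polynomials, J. Comput. Appl. Math. 207 (2007), 214--226.

\bibitem{KM} A. B. J. Kuijlaars and E. Mi\~na-D\'iaz, Universality for conditional measures of the sine point process, J. Approx. Theory 243 (2019), 1--24.

\bibitem{Lambert} G. Lambert, Poisson statistics for Gibbs measures at high temperature, Ann. Inst. Henri Poincar\'e Probab. Stat. 57 (2021), 326--350.

\bibitem{NTT} F. Nakano, H. D. Trinh and K. D. Trinh, Beta Jacobi ensembles and associated Jacobi polynomials, II, arXiv:2304.10734.

\bibitem{NT} F. Nakano and K. D. Trinh, Poisson statistics for beta ensembles on the real line at high temperature, J. Stat. Phys. 179 (2020), 632--649.

\bibitem{TT} H. D. Trinh and K. D. Trinh, Beta Jacobi ensembles and associated Jacobi polynomials, J. Stat. Phys. 185 (2021), Paper No. 4.

\bibitem{TT-Laguerre} H. D. Trinh and K. D. Trinh, Beta Laguerre ensembles in global regime, Osaka J. Math. 58 (2021), 435--450.

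\bibitem{Zenkevich} Y. Zenkevich, Quantum spectral curve for $(q,t)$-matrix model, arXiv:1507.00519.

\end{thebibliography}
\end{footnotesize}

\end{document}
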